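# Passive Learning of Regular Data Languages over Effective Data Domains of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data domain is an infinite alphabet with a group of symmetries that has finitely many orbits on the words of each length. We call a language over such a domain regular if it is recognized by a deterministic register automaton (DRA) in which every state fixes the orbit of its register contents. For data that can only be tested for equality, Balachander, Filiot and Gentilini showed that these languages are identifiable in the limit from polynomial time and data. Their proof needs every prefix to have a least set of data that must be remembered. This already fails for nested data.

We prove identification from polynomial time and data over every domain that is *effective* (orbits can be compared, and their one-letter extensions listed, in polynomial time) and has *polynomial growth* (there are polynomially many strong types over $k$ data). Examples are ordered, cyclically ordered and nested data, and letters with several parameters. The learner is deterministic. It returns a DRA with the least possible number $n$ of states, whatever its register policy, from any correctly labelled superset of a characteristic sample of size polynomial in $n$. It reads auxiliary information coded in sample words, and we prove that characteristic samples exist without constructing them efficiently. Conversely, such samples can exist only if there are polynomially many ordinary types over $k$ data. We also prove that DRA have distinguishing words of polynomial length over every data domain, and that DRA equivalence is in PTime over every effective one.

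**2012 ACM Subject Classification** Theory of computation → Formal languages and automata theory

**Keywords and phrases** Register automata, passive learning, oligomorphic groups, equivalence testing

## 1 Introduction

Register automata [17] read words over an infinite alphabet and keep finitely many letters in memory. In the original model, letters can only be tested for equality. Applications usually need more: priorities are ordered, threads belong to processes, and a message has several parameters. Bojańczyk, Klin and Lasota [7] treat these situations uniformly, by equipping the alphabet with a group of symmetries. The usual finiteness assumption is that this group is *oligomorphic*, i.e. that it has finitely many orbits on the words of each length, see e.g. [11]. We ask over which of these *data domains* regular languages can be learned efficiently from examples.

**Register automata over a data domain.** In our deterministic register automata (DRA), each state fixes the orbit of its register contents, as in [5, 3, 4, 20]. Without this convention, emptiness is PSpace-hard already for equality [9]. We impose no policy on the registers: a transition may drop and reorder them freely. The automata with last appearance record of Benedikt, Ley and Puppis [5] are a special case.

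**Passive learning of data languages.** In Gold's setting [14], as formalized by de la Higuera [8], a learner receives positive and negative samples and must return a consistent automaton in polynomial time. It identifies a class from polynomial data if each language has a *characteristic sample* of polynomial size: on every correctly labelled superset of that sample, the output recognizes the language. RPNI achieves this for DFA [26].

Balachander, Filiot and Gentilini [3] achieved it for the equality domain, with size measured by the minimal automaton with last appearance record. Their proof has two ingredients.

- Every prefix has a least set of *memorable data* [5], so the learner can decide register by register what to keep.
- Inequivalent configurations are distinguished by a short word. This follows [23] and uses Babai's bound on subgroup chains in the symmetric group [2].

For equality, equivalence of DRA is moreover in PTime [24, 4, 13]. Active learning is polynomial for a fixed register policy if memorability queries are allowed [4]. The bounds for nominal learners with ordinary queries are exponential in the number of registers [22, 13]. Both other data theories and passive algorithms are listed as directions for future work in [12].

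Neither ingredient of [3] is available over a general domain. To remember a process, an automaton may store any one of its threads, so no particular datum is memorable. In nominal terminology, *least supports* do not exist. Also, the relative position of two register tuples is no longer a partial permutation. We know of no earlier polynomial-time result, for learning or for equivalence, that covers domains without least supports and an unbounded number of registers.

**Contributions.** Effectiveness and polynomial growth are defined in Definition 1.

1. Over every effective domain of polynomial growth, a deterministic polynomial-time algorithm identifies all regular data languages. Its characteristic samples are polynomial in the least number of states of a DRA for the language, and it returns a DRA with that many states (Theorems 15 and 18).
2. If the number of orbits of letters over $k$ fixed data is not polynomial in $k$, no learner has such samples (Proposition 19).
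3. Over every data domain, inequivalent configurations of a DRA with $n$ states, $t$ transitions and $k$ registers are distinguished by a word of length at most $n-2+kt$ (Theorem 7). Over every effective domain, equivalence is in PTime (Theorem 8).

Section 3 proves the third item, by adapting Sims' sifting procedure [29] to infinite groups and combining it with the method of Hopcroft and Karp [16]. Section 4 replaces the memorable data of a prefix by the stabilizer of its residual, taken up to finite index. There can be exponentially many possibilities for this group. Our main technical result, Lemma 11, arranges them in a tree of linear depth and polynomial branching. Section 5 presents a learner that descends this tree, and Section 6 bounds its characteristic samples.

Unlike RPNI, our learner decodes sample words into *hints* for searches that it cannot carry out itself. The model of [8] allows this. It also allows the sample to contain any number of misleading hints, and the difficulty is to make them harmless. The result says what is identifiable in this model, and the algorithm is not meant for practical use.

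Several ideas come from elsewhere. Simulating queries by a sample is due to Goldman and Mathias [15], and our outer loop collects access words as in Angluin's algorithm [1]. The probes of Section 4 are a finite version of the description of strong types by indiscernible sequences [19]. Counting types in order to restrict algebraic closure is a familiar method in model theory, see e.g. [28].

## 2 Preliminaries

**Data Domains.** A *data domain* is a countably infinite set $\mathcal D$ with a group $G$ of permutations of $\mathcal D$ that has finitely many orbits on $\mathcal D^n$, for each $n$. The group acts on words letter by letter, and hence on sets of words. We write $u\simeq v$ if $u$ and $v$ are in the same orbit, $u[j]$ for the $j$th letter of $u$, and $u[..j]$ for its prefix of length $j$. The stabilizer of an object $X$ is $\mathrm{Stab}(X)$. For a word $u$ we abbreviate it to $G_u$.

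▶ **Definition 1.** *Let $\tau(k)$ be the largest number of orbits on $\mathcal D$ of a group $G_u$ with $|u|\le k$. Let $\gamma(k)$ be the supremum of the number of orbits on $\mathcal D$ of a subgroup of finite index in such a $G_u$. The domain has* polynomial growth *if $\gamma$ is bounded by a polynomial.*

*The domain is* effective *if data are bit strings and:*

- *membership in $\mathcal D$ and the relation $\simeq$ are decidable in PTime;*
- *a PTime function $\mathsf{ext}$ maps each word $u$ to a list with exactly one datum from each orbit of $G_u$, and these data are longer than the longest datum of $u$ by at most a polynomial in $|u|$.*

In model-theoretic terms, $\tau$ counts types and $\gamma$ counts strong types. Clearly $\tau\le\gamma$. The next proposition is proved in Appendix A.

▶ **Proposition 2.** *Let $\Sigma$ be finite, and let $\mathcal D\subseteq\Sigma\times\mathbb Q^r$ be infinite and invariant under the monotone bijections of $\mathbb Q$. Let $G$ be any group of permutations of $\mathcal D$ that contains those induced by monotone bijections, and for which $\simeq$ is in PTime. Then $(\mathcal D,G)$ is effective and has polynomial growth.*

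Here monotone means increasing. The proposition covers equality, dense order, cyclic order, nested equivalence relations of fixed depth, rational intervals, and labelled tuples compared by equality or order.

Over an effective domain, a word $w$ is *normal over* $u$ if $w[i]\in\mathsf{ext}(u\,w[..i-1])$ for all $i$. It is *normal* if it is normal over $\epsilon$. The encoding of a word that is normal over $u$ is polynomial in $|w|$ and the encoding of $u$.

Given $u\simeq u'$ and $w$, we can compute in PTime, letter by letter, a word $w'$ normal over $u'$ such that $uw\simeq u'w'$. We call this *transport*. In particular, every orbit of $G_u$ on words contains a word that is normal over $u$.

**Register Automata.** For a word $\sigma$ and a sequence $\rho=(i_1,\dots,i_m)$ of its positions, let $\sigma\rho=\sigma[i_1]\cdots\sigma[i_m]$.

▶ **Definition 3.** *A* DRA *is a tuple $\mathcal A=\langle Q,q_0,F,\alpha,T\rangle$, where:*

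- *$Q$ is a finite set of states, $q_0\in Q$ is initial and $F\subseteq Q$ is the set of final states;*
- *each state $q$ has a word $\alpha_q$ of pairwise distinct data, and $\alpha_{q_0}=\epsilon$;*
- *$T$ is a set of transitions $(p,d,\rho,q)$, where $d\in\mathcal D$ and $(\alpha_pd)\rho\simeq\alpha_q$. Each state $p$ has exactly one outgoing transition for each orbit of $G_{\alpha_p}$ on $\mathcal D$, with $d$ in that orbit.*

A *configuration* is a pair $\kappa=(p,\sigma)$ with $\sigma\simeq\alpha_p$. It is final if $p\in F$. On a letter $e$, it takes the transition $(p,d,\rho,q)$ with $\sigma e\simeq\alpha_pd$ and becomes $\kappa\cdot e=(q,(\sigma e)\rho)$. This operation commutes with the action of $G$.

The language $L(\mathcal A)$ consists of the words leading from $(q_0,\epsilon)$ to a final configuration. Such languages are called *regular*, and they are $G$-invariant. The number of registers of $\mathcal A$ is $\max_q|\alpha_q|$. Over an effective domain, one can check in PTime that a bit string encodes a DRA.

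For a regular language $L$, we use the truncated residuals
$$\mathrm{res}^\ell_L(u)=\{w : |w|<\ell,\ uw\in L\},$$
and write $\mathrm{res}^\ell_{\mathcal A}$ when $L=L(\mathcal A)$. We have $\mathrm{res}^\ell_L(gu)=g\,\mathrm{res}^\ell_L(u)$ for all $g\in G$.

▶ **Example 4.** Let $\mathcal D=\mathbb Q^2$, and view the first component of a datum as its process. Let $G$ consist of all permutations that preserve the relation "same process". The nonempty words whose letters all have the same process are recognized by a DRA with three states and one register. The residual of $(1,1)(1,2)$ is fixed by $G_{(1,1)}$ and by $G_{(1,2)}$, but not by $G$. Either datum may be forgotten, but not both.

▶ **Lemma 5.** *Over an effective domain, every DRA with $n$ states is equivalent to a DRA with at most $n$ states whose encoding has length polynomial in $n$.*

**Proof.** Remove the unreachable states. The configurations of a state form a single orbit, so each outgoing transition can be taken from each of them. Every remaining state is therefore reached by a word of length less than $n$. Its registers hold distinct letters of that word, so $|\alpha_q|<n$. By transport, we may take every $\alpha_q$ normal and every datum on a transition from $q$ in $\mathsf{ext}(\alpha_q)$. ◀

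**Samples.** A *sample* $S=(I^+,I^-)$ is a pair of finite sets of words, and $\|S\|$ is the length of its encoding. It is *consistent* if no word of $I^+$ is in the orbit of a word of $I^-$. It is *$L$-consistent* if $I^+\subseteq L$ and $I^-\cap L=\varnothing$. A DRA $\mathcal A$ is *$S$-consistent* if $S$ is $L(\mathcal A)$-consistent.

An $L$-consistent sample $S_L$ is *characteristic* for $L$ and a given learner if, on every $L$-consistent $S\supseteq S_L$, the learner returns a DRA for $L$.

## 3 Warm Up: Distinguishing Words and Equivalence

Fix a DRA with $n$ states, $t$ transitions and $k$ registers. Pairs of configurations can have exponentially many orbits. We attach to each pair a much smaller piece of information, which turns out to be enough to control equivalence relations.

**Keys and sifting.** Let $\kappa=(p,\sigma)$ and $\kappa'=(q,\sigma')$ be distinct configurations.

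- If $p\ne q$, the pair $(\kappa,\kappa')$ has *depth* $0$ and *key* $(p,q)$.
- If $p=q$, its depth is the first position $j$ with $\sigma[j]\ne\sigma'[j]$. Its key consists of $p$, $j$ and the orbit of the word $\sigma\,\sigma'[j]$.

The orbits in the second case correspond to transitions leaving $p$. So there are at most $kt$ keys of positive depth.

▶ **Lemma 6.** *If $(\kappa,\kappa')$ and $(\eta,\eta')$ have the same key, there is $g\in G$ with $g\eta=\kappa$ such that either $g\eta'=\kappa'$, or $(g\eta',\kappa')$ has greater depth than $(\kappa,\kappa')$.*

**Proof.** At depth $0$, take any $g$ with $g\eta=\kappa$. Then $g\eta'$ and $\kappa'$ have the same state.

At depth $j>0$, let $\theta,\theta'$ be the register words of $\eta,\eta'$. Equality of the keys gives $g$ with $g(\theta\,\theta'[j])=\sigma\,\sigma'[j]$. Then
$$g\theta'[..j-1]=g\theta[..j-1]=\sigma[..j-1]=\sigma'[..j-1],$$
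and $g\theta'[j]=\sigma'[j]$. ◀

Let $\Theta$ be a set of pairs of distinct configurations. To *sift* $(\kappa,\kappa')$ through $\Theta$, repeat the following step as long as $\kappa\ne\kappa'$ and some $(\eta,\eta')\in\Theta$ has the same key as $(\kappa,\kappa')$: replace $\kappa$ by the configuration $g\eta'$ of Lemma 6.

There are at most $k+1$ steps. If $R\supseteq\Theta$ is a $G$-invariant equivalence relation, no step changes the $R$-class of $\kappa$.

▶ **Theorem 7.** *Over any data domain, consider two configurations of a DRA with $n$ states, $t$ transitions and $k$ registers. If they accept different languages, then they differ on a word of length at most $n-2+kt$.*

**Proof.** First, let $R\subseteq R'$ be $G$-invariant equivalence relations on configurations in which the same keys occur. We claim that $R=R'$. Sift a pair of $R'$ through the pairs of distinct configurations in $R$. The pair stays in $R'$, so its key is always available, and sifting ends with two equal configurations. Hence the original pair is in $R$.

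Now let $\kappa\equiv_\ell\kappa'$ mean that $\kappa$ and $\kappa'$ accept the same words of length less than $\ell$. These invariant equivalence relations decrease with $\ell$. Since $\equiv_{\ell+1}$ is determined by $\equiv_\ell$, the sequence is constant from its first repetition on.

By the claim, every strict decrease loses a key. The keys of depth $0$ of an invariant equivalence relation, together with the diagonal, form an equivalence relation on $Q$, because the configurations of a state form one orbit. So these keys change at most $n-1$ times. The other keys change at most $kt$ times. Thus $\equiv_{n-1+kt}$ is language equivalence. ◀

For $k=0$ this is the classical bound for DFA.

**Algorithm description.** Algorithm 1 keeps at most one pair for each key. It never has to decide membership in the equivalence relation generated by these pairs. If sifting fails to prove membership, the failure supplies a new key.

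**Algorithm 1** Equivalence of two configurations $\kappa_1,\kappa_2$.

```
1  Θ ← ∅;  Todo ← {(κ₁, κ₂)}
2  while Todo ≠ ∅ do
3      remove a pair from Todo and sift it through Θ, obtaining (κ, κ')
4      if κ ≠ κ' then
5          if exactly one of κ, κ' is final then return false
6          move (κ, κ') within its orbit so that its register words
               σ, σ' form a normal word σσ'
7          add (κ, κ') to Θ
8          foreach d ∈ ext(σσ') do add (κ·d, κ'·d) to Todo
9  return true
```

▶ **Theorem 8.** *Over an effective domain, equivalence of configurations, and hence of DRA, is decidable in PTime.*

**Proof.** Line 7 always adds a new key, so it is executed at most $n^2+kt$ times. Keys are compared using $\simeq$, and a sifting step is one transport. Line 6 keeps the encodings polynomial. So the algorithm runs in polynomial time.

Suppose $\kappa_1$ and $\kappa_2$ are equivalent. By induction, so is every pair that enters $\mathit{Todo}$ or results from line 3. The answer is then true.

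Conversely, suppose the answer is true, and let $R$ be the least invariant equivalence relation containing the final set $\Theta$. Every pair that ever entered $\mathit{Todo}$ is in $R$. Let $R'$ consist of the pairs $(\kappa,\kappa')$ that agree on finality and satisfy $(\kappa\cdot d,\kappa'\cdot d)\in R$ for all $d\in\mathcal D$. This is an invariant equivalence relation. It contains $\Theta$ by lines 5 and 8, since $G_{\sigma\sigma'}$ moves any $d$ into $\mathsf{ext}(\sigma\sigma')$.

Hence $R\subseteq R'$. By induction on words, the two configurations of any pair in $R$ accept the same language. This applies to $(\kappa_1,\kappa_2)$. Two DRA are compared in their disjoint union. ◀

▶ **Corollary 9.** *Over an effective domain, given DRA $\mathcal B,\mathcal C$, words $x,y,v$ and $\ell$ in unary, one can decide in PTime:*

- **(i)** *whether $\mathrm{res}^\ell_{\mathcal B}(x)=\mathrm{res}^\ell_{\mathcal C}(y)$;*
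- **(ii)** *whether $G_v$ fixes $\mathrm{res}^\ell_{\mathcal B}(x)$.*

**Proof.** For (i), add to the states a letter counter that saturates at $\ell$, and make states with counter $\ell$ non-final. Apply Theorem 8 to the configurations reached on $x$ and $y$, with the counter set to $0$.

For (ii), write $x'\sim x''$ if $\mathrm{res}^\ell_{\mathcal B}(x')=\mathrm{res}^\ell_{\mathcal B}(x'')$. Consider each position $j$ of $x$ and each $b\in\mathsf{ext}(vx)$ with $v\,x[..j-1]\,b\simeq v\,x[..j]$. By transport, compute one word $x_{j,b}\in G_vx$ beginning with $x[..j-1]\,b$. We test whether $x_{j,b}\sim x$ for all these $j,b$. This condition is clearly necessary.

Assume it holds. We show by downward induction on $j$ that two words of $G_vx$ with the same prefix of length $j$ are $\sim$-equivalent. The case $j=|x|$ is trivial, and the case $j=0$ is what we need.

Let $x',x''\in G_vx$ have the same prefix of length $j-1$. Applying an element of $G_v$, we may assume $x'=x$. Applying an element of $G_{vx}$, we may also assume $b=x''[j]\in\mathsf{ext}(vx)$. Then $x''\sim x_{j,b}$ by induction, and $x_{j,b}\sim x$. ◀

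## 4 A Replacement for Memorable Data

In this section the domain has polynomial growth. We fix a polynomial $\pi\ge\gamma$ with natural coefficients.

For subgroups $H,K$ of $G$, write $H\lesssim K$ if $H\cap K$ has finite index in $H$. They are *commensurable*, written $H\approx K$, if $H\lesssim K$ and $K\lesssim H$. This is an equivalence relation. It is preserved by conjugation and by intersection with a fixed subgroup. Note that $H\lesssim\mathrm{Stab}(X)$ says exactly that the $H$-orbit of $X$ is finite.

Over the equality domain, two residuals have commensurable stabilizers exactly when they have the same memorable data. In general, we use the commensurability class of the stabilizer in place of the memorable data.

▶ **Lemma 10.** *Let $z$ be a word. A subgroup of finite index in $G_z$ has at most $\gamma(|z|+m)^m$ orbits on $\mathcal D^m$. Moreover, let $f$ map an orbit of words of length $m$ to a set on which $G$ acts, and commute with the action. Then at most $\gamma(|z|+m)^m$ values of $f$ have a finite $G_z$-orbit.*

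**Proof.** If $N$ has finite index in $G_z$, then $N\cap G_w$ has finite index in $G_{zw}$. So the $N$-orbit of a word $w$ extends to at most $\gamma(|z|+|w|)$ orbits of words with one more letter. This gives the first claim.

Any finitely many values with finite $G_z$-orbits are fixed by a single subgroup $N$ of finite index in $G_z$. Preimages of distinct such values lie in distinct $N$-orbits, so the same bound applies. ◀

**Polynomial branching.** Let $K$ be the stabilizer of the residual of a word $v$ of length $k$. Consider the groups $K\cap G_{v[..j]}$ for $j=k,\dots,0$. The first is $G_v$ and the last is $K$. The next lemma shows that, up to commensurability, each of them leaves only polynomially many possibilities for the next.

We use Neumann's separation lemma [25]: if a group $\Lambda$ acts on a set, $\Phi$ and $\Psi$ are finite subsets, and every element of $\Psi$ has an infinite orbit, then $\lambda\Phi\cap\Psi=\varnothing$ for some $\lambda\in\Lambda$.

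▶ **Lemma 11.** *Let $d$ be a letter of a word $v$ of length $k$. Let $K_1,\dots,K_M$ be subgroups containing $G_v$, no two of which are commensurable. If the groups $K_i\cap G_d$ are all commensurable, then $M\le\gamma(2k)\,\gamma(3k)$.*

**Proof.** The idea is that fixing one more datum multiplies the number of objects with a finite orbit by about $M$, while Lemma 10 limits this number.

Let $H=G_d\cap K_1\cap\dots\cap K_M$. It contains $G_v$ and has finite index in each $K_i\cap G_d$. Call the cosets $gH$ *points*, and the elements of the disjoint union of the coset spaces $G/K_i$ *lines*. The point $gH$ has the *letter* $gd$ and *lies on* the $M$ lines $gK_i$. These notions are well defined and $G$-invariant. By conjugation:

(∗) If a point $x$ with letter $b$ lies on a line $\xi$, then $\mathrm{Stab}(x)$ is a subgroup of finite index in $\mathrm{Stab}(\xi)\cap G_b$.

For $r=0,\dots,k$ we construct a word $z_r$ of length $k+r$, a datum $b_r$, and a finite set $P_r$ of at least $(M/\gamma(2k))^r$ points, such that the points of $P_r$:

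- **(a)** all have the letter $b_r$;
- **(b)** have finite $G_{z_r}$-orbits;
- **(c)** have pairwise non-commensurable stabilizers.

Start with $z_0=v$, $b_0=d$ and $P_0=\{H\}$. Suppose stage $r<k$ has been constructed.

*The lines through $P_r$.* Let $\Xi$ be the set of lines on which some point of $P_r$ lies. Suppose that lines $\xi,\xi'$ through $x,x'\in P_r$ have commensurable stabilizers. Intersecting with $G_{b_r}$ and using (∗) gives $\mathrm{Stab}(x)\approx\mathrm{Stab}(x')$, so $x=x'$ by (c). Then $\xi=\xi'$ by the assumption on the $K_i$. Hence $\Xi$ consists of $M|P_r|$ lines with pairwise non-commensurable stabilizers.

*A point on each line.* For each $\xi\in\Xi$ we choose a point $y_\xi$ on $\xi$ such that:

(†) Every $\xi'\in\Xi$ with a finite $\mathrm{Stab}(y_\xi)$-orbit has a finite $\mathrm{Stab}(\xi)$-orbit.

To do so, take any point $x=gH$ on $\xi$. Let $\Phi$ be the set of all lines with a finite $\mathrm{Stab}(x)$-orbit. Since $G_{gv}\le\mathrm{Stab}(x)$, this set is finite, by Lemma 10 applied to the maps $hv\mapsto hK_i$. Let $\Psi$ be the set of lines in $\Xi$ with an infinite $\mathrm{Stab}(\xi)$-orbit. Neumann's lemma gives $\lambda\in\mathrm{Stab}(\xi)$ with $\lambda\Phi\cap\Psi=\varnothing$. The point $y_\xi=\lambda x$ lies on $\xi$. The lines with a finite $\mathrm{Stab}(y_\xi)$-orbit are those of $\lambda\Phi$, so (†) holds.

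*A common letter.* Let $N$ be the subgroup of $G_{z_r}$ that fixes every point of $P_r$. It has finite index by (b), and it fixes every line of $\Xi$. So we may move each $y_\xi$ by its own element of $N$, and it still lies on $\xi$ and satisfies (†).

The group $N$ has at most $\gamma(2k)$ orbits on $\mathcal D$. One of them contains the letter of $y_\xi$ for at least $|\Xi|/\gamma(2k)$ lines $\xi$. Choose $b_{r+1}$ in this orbit, and move these points so that they all have the letter $b_{r+1}$. Let $P_{r+1}$ be the resulting set, and let $z_{r+1}=z_rb_{r+1}$.

*The invariants.* Property (a) is clear. For (b), the group $N\cap G_{b_{r+1}}$ has finite index in $G_{z_{r+1}}$ and is contained in $\mathrm{Stab}(\xi)\cap G_{b_{r+1}}$. By (∗), the point $y_\xi\in P_{r+1}$ has a finite orbit under the latter group.

For (c), suppose $\mathrm{Stab}(y_\xi)\approx\mathrm{Stab}(y_{\xi'})$. The line $\xi'$ is fixed by $\mathrm{Stab}(y_{\xi'})$, so it has a finite $\mathrm{Stab}(y_\xi)$-orbit. By (†), $\mathrm{Stab}(\xi)\lesssim\mathrm{Stab}(\xi')$. By symmetry the two stabilizers are commensurable, so $\xi=\xi'$. This also shows that distinct lines give distinct points. Thus $|P_{r+1}|\ge M|P_r|/\gamma(2k)$.

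Finally, apply Lemma 10 to $z_k$ and the map $gv\mapsto gH$. It gives $(M/\gamma(2k))^k\le|P_k|\le\gamma(3k)^k$. ◀

**Probes.** Let $K\ge G_v$ and $v'=gv$. Then $g\in K$ if and only if $v'\in Kv$. When $K$ is the stabilizer of the residual of $v$, this says that $v$ and $v'$ have the same residual, which two sample words can refute. We single out the tests of this kind that depend only on the commensurability class of $K$.

▶ **Definition 12.** *Let $m=\pi(|v|)$. A word $v'\simeq v$ is a* probe *for $v$ if there are words $v_0,\dots,v_m$ of length $|v|$ such that $v_iv_{i'}\simeq vv'$ for all $i<i'$. These words are a* certificate *of the probe.*

▶ **Lemma 13.** *Let $K,K'$ be subgroups containing $G_v$. Then $K\lesssim K'$ if and only if every probe in $Kv$ is in $K'v$.*

**Proof.** (⇒) Choose a normal subgroup $N$ of finite index in $K$ with $N\le K'$. Let $v'\in Kv$ be a probe. We may assume that its certificate has $v_0=v$. Then $v_i\in G_vv'\subseteq Kv$ for all $i\ge1$. An element of $G$ that maps $vv'$ to $v_iv_{i'}$ maps $v$ into $Kv$, so it belongs to $K$.

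Suppose $v'\notin Nv$, and let $j$ be least such that $v[..j]$ and $v'[..j]$ are in different $N$-orbits. As $N$ is normal, $K$ permutes the $N$-orbits. Hence the words $v_i[..j-1]$ all lie in one $N$-orbit, while the words $v_i[..j]$ lie in pairwise different ones.

Move each $v_i$ by an element of $N$ so that it begins with $v[..j-1]$. The $j$th letters of the resulting words lie in $m+1$ different orbits of $N\cap G_{v[..j-1]}$, and hence of its subgroup $N\cap G_v$. This subgroup has finite index in $G_v$, which contradicts $m\ge\gamma(|v|)$. So $v'\in Nv\subseteq K'v$.

(⇐) Suppose $K\not\lesssim K'$, and take $h_0,h_1,\ldots\in K$ in distinct left cosets of $K\cap K'$. Colour each pair $i<i'$ by the orbit of the word $(h_iv)(h_{i'}v)$. There are finitely many colours, so by Ramsey's theorem we may assume that the colouring is constant. Then $h_0^{-1}h_1v$ is a probe in $Kv$. It is not in $K'v$, because $h_0^{-1}h_1\notin K'$. ◀

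**The remaining ambiguity.** Once the stabilizer is known up to commensurability, finitely many residuals remain in a given orbit. There may still be exponentially many of them. For a word $u$, let $s(u)=1+|u|\,\pi(2|u|)$.

▶ **Lemma 14.** *Let $L$ be regular. Partition the orbit of $\mathrm{res}^\ell_L(u)$ by commensurability of stabilizers, and let $\Omega$ be a class. Then $|\Omega|\le2^{s(u)}$. Moreover, for every $X\in\Omega$ there is a set $W$ of at most $s(u)$ words of length less than $\ell$ such that $Y\cap W\ne X\cap W$ for every other $Y\in\Omega$.*

**Proof.** Pick $x\simeq u$ with $\mathrm{res}^\ell_L(x)\in\Omega$. Every member of $\Omega$ has a finite $G_x$-orbit. Lemma 10 gives $|\Omega|\le\gamma(2|u|)^{|u|}\le2^{s(u)}$.

The usual halving argument (see [10]) gives such a set for *some* member. As long as two members remain, choose a word on which they differ, split the remaining members according to that word, and keep the smaller side. After at most $s(u)$ steps, one member $X_1$ is left, and the set $W_1$ of chosen words separates it from all others.

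Given $X\in\Omega$, choose $g$ with $gX_1=X$. The partition is $G$-invariant, so $g\Omega=\Omega$. Take $W=gW_1$. ◀

## 5 Learning Register Automata over a Data Domain

From now on, until Proposition 19, the domain is effective and has polynomial growth.

**Hints.** A nonempty word $w$ *codes* the bit string of length $|w|-1$ whose $i$th bit is $0$ exactly when $w[i+1]=w[1]$. Using two fixed data, every bit string is coded by a word of linear size. The *hints* of a sample are the strings coded by its words, whatever their labels. We parse hints as DRA, words, or tuples of these.

Hints are ordered by length and then lexicographically. When we search for a DRA, we order first by the number of states. The following observation is used repeatedly. If the least bit string with some property is among the hints, then it is the least hint with that property, whatever else the sample contains.

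**The main loop.** Algorithm 2 maintains a prefix-closed set $U$ of normal words and a length $\ell$. Let $\mathsf{Next}(U)=\{ud : u\in U,\ d\in\mathsf{ext}(u)\}$.

Knowing $\mathrm{res}^\ell_L$ on $\mathsf{Next}(U)$, and the labels of $U$, gives $\mathrm{res}^{\ell+1}_L$ on $U$. The algorithm then tries to express each $\mathrm{res}^{\ell+1}_L(v)$, for $v\in\mathsf{Next}(U)$, as a translate of one of these known sets. If this fails, $v$ leads to a new state and is added to $U$. A set $\mathrm{res}^\ell_{\mathcal B}(x)$ in $\mathit{Goals}$ is stored as the pair $(\mathcal B,x)$.

**Algorithm 2** LEARN($S$), for a consistent sample $S$.

```
1  U ← {ε};  ℓ ← 0;  Goals ← ∅
2  repeat ‖S‖ times
3      B ← least hint that is a DRA, agrees with S on the words of U,
           and has res^ℓ_B(v) = X for all (v, X) ∈ Goals
4      if there is no such hint then go to line 12
5      if B is S-consistent then return B
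6      ℓ ← ℓ + 1;  Goals ← ∅
7      foreach v ∈ Next(U), in a fixed order, do
8          if MATCH(B, u, v, ℓ) returns a word x for some u ∈ U then
9              add (v, res^ℓ_B(x)) to Goals
10         else
11             U ← U ∪ {v};  ℓ ← 0;  Goals ← ∅;  leave the foreach loop
12 return the prefix tree automaton of S
```

The *prefix tree automaton* has a rejecting sink and one state for each orbit of prefixes of positive words, including $\epsilon$. It stores all the distinct letters read, and accepts exactly the orbits of the positive words.

**Matching a residual.** Fix the arguments $\mathcal B,u,v,\ell$ of MATCH. For $x\simeq u$, write
$$\langle x\rangle=\mathrm{res}^\ell_{\mathcal B}(x),\qquad K_x=\mathrm{Stab}(\langle x\rangle).$$

The procedure keeps a set of *records* $(v',\beta)$, where $v'$ is a probe for $v$ and $\beta$ is a truth value. A word $x\simeq u$ is a *survivor* if $G_v\le K_x$ and, for every record $(v',\beta)$, the truth value of "$v'\in K_xv$" is $\beta$.

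The first phase of Algorithm 3 uses probes to narrow down the stabilizer. The second accepts a survivor only if a few sample words separate it from all its rivals among the hints. Agreement with the sample would not be enough, since a small sample cannot always refute all the wrong survivors.

**Algorithm 3** MATCH($\mathcal B,u,v,\ell$).

```
1  start with no records
2  for j = |v| − 1 down to 0 do
3      while some hint consists of a probe v' beginning with v[..j],
             a certificate for v', and survivors x, y
             with v' ∈ K_x v and v' ∉ K_y v do
4          take the least such hint
5          if for some w with |w| < ℓ the words vw and v'w occur in S
               with different labels
6          then record (v', false) else record (v', true)

7  Seen ← {w : |w| < ℓ and vw occurs in S}
8  foreach hint (x, W) with x a survivor, W ⊆ Seen and |W| ≤ s(u) do
9      if  (i)  for all w ∈ Seen: w ∈ ⟨x⟩ iff vw ∈ I⁺, and
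           (ii) every hint y that is a survivor with ⟨y⟩ ∩ W = ⟨x⟩ ∩ W
                satisfies ⟨y⟩ = ⟨x⟩
10     then return x
11 return ⊥
```

▶ **Theorem 15.** *Over an effective domain of polynomial growth, LEARN returns an $S$-consistent DRA for every consistent sample $S$, in time polynomial in $\|S\|$.*

**Proof.** Both return statements give an $S$-consistent DRA. The prefix tree automaton is built in PTime using $\simeq$ and $\mathsf{ext}$.

There are at most $\|S\|$ rounds. So $\ell$, $|U|$ and the encodings of the normal words in $\mathsf{Next}(U)$ are polynomially bounded. The automata, probes and survivors examined are parts of hints. Line 3 of LEARN takes polynomial time by Corollary 9(i).

In MATCH, the condition $G_v\le K_x$ is decided by Corollary 9(ii). When it holds, we decide whether $v'\in K_xv$ by computing $x'$ with $v'x'\simeq vx$ and testing $\langle x'\rangle=\langle x\rangle$. Certificates are checked using $\simeq$. After a hint has been used at line 4, one of its words $x,y$ is no longer a survivor, so each hint is used there at most once. Lines 8–10 range over pairs of hints, and their tests take polynomial time. ◀

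## 6 Identification in the Limit from Polynomial Data

Fix a regular language $L$. To *supply* a word means to put it in the sample with its label in $L$. To supply a hint means to supply a word that codes it.

**Samples for MATCH.** For the next two lemmas, fix a call MATCH($\mathcal B,u,v,\ell$) in which $u$ and $v$ are normal and
$$\mathrm{res}^\ell_{\mathcal B}(u)=\mathrm{res}^\ell_L(u).\tag{1}$$
By invariance, $\langle x\rangle=\mathrm{res}^\ell_L(x)$ for all $x\simeq u$. Let $Z=\mathrm{res}^\ell_L(v)$ be the set to be matched. In both lemmas, polynomial means polynomial in $|u|+|v|+\ell$.

▶ **Lemma 16.** *There is an $L$-consistent sample $S_1$ of polynomial size such that lines 1–6 produce the same records on all $L$-consistent $S\supseteq S_1$. For these records, the groups $K_x$ of all survivors are commensurable, and every $x\simeq u$ with $\langle x\rangle=Z$ is a survivor.*

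**Proof.** Consider the *ideal execution* of lines 1–6. In it, lines 3–4 range over all bit strings, and the value recorded for $v'$ is the truth value of $\mathrm{res}^\ell_L(v')=Z$. This is also the truth value of $v'\in\mathrm{Stab}(Z)v$. Since $G_v\le\mathrm{Stab}(Z)$, every $x\simeq u$ with $\langle x\rangle=Z$ survives throughout.

Put $K_x^j=K_x\cap G_{v[..j]}$. The words of $K_x^jv$ are the words of $K_xv$ that begin with $v[..j]$. So, for survivors $x$ and $y$, Lemma 13 gives:

(‡) $K_x^j\approx K_y^j$ if and only if $K_xv$ and $K_yv$ contain the same probes beginning with $v[..j]$.

We claim that at the start of stage $j$, the groups $K_x^{j+1}$ of all survivors are commensurable. At the first stage they all equal $G_v$. When the while loop of stage $j$ ends, (‡) shows that the groups $K_x^j$ are commensurable. This proves the claim for the next stage and, for $j=0$, the commensurability asserted in the lemma.

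To bound the length of stage $j$, apply Lemma 11 with $d=v[j+1]$. It shows that the groups $K_x^j$ of the survivors fall into at most $\gamma(2|v|)\gamma(3|v|)$ commensurability classes. By (‡), each record eliminates all survivors of at least one class. So the ideal execution makes polynomially many records.

The condition of line 3 is invariant under $G_v$. If it has a solution, it has one whose concatenation is normal over $v$. The least solution therefore has polynomial size, and we supply it as a hint. For each record $(v',\text{false})$, there is a word $w$ of length less than $\ell$ such that exactly one of $vw$ and $v'w$ is in $L$. We choose $w$ normal over $vv'$ and supply both words. This defines $S_1$.

Let $S\supseteq S_1$ be $L$-consistent. By induction, the real execution follows the ideal one. It finds the least solution of line 3 when there is one, and cannot find a solution when there is none. It records false when the ideal execution does. It cannot record false otherwise, because all labels are correct. ◀

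▶ **Lemma 17.** *There is an $L$-consistent sample $S_2$ of polynomial size such that, on every $L$-consistent $S\supseteq S_2$, the call returns a word $x\simeq u$ with $\langle x\rangle=Z$ if there is one, and returns $\bot$ otherwise.*

**Proof.** Start from $S_1$, which fixes the set of survivors. Let $V=\{\langle x\rangle : x\text{ is a survivor}\}$ and $s=s(u)$. By Lemma 16, $V$ is contained in one class $\Omega$ of Lemma 14, so $|V|\le2^s$. Also by Lemma 16, a word $x$ as in the statement exists if and only if $Z\in V$.

The group $G_v$ fixes $Z$ and every member of $V$. We may therefore replace any survivor, or any test word $w$, by a word in its $G_v$-orbit that is normal over $v$. Say that $X\in V$ *errs* on $w$ if exactly one of $X$ and $Z$ contains $w$. Condition (i) says that $\langle x\rangle$ does not err on any word of $\mathit{Seen}$.

*Case 1: $Z\in V$.* Choose a survivor $x$ with $\langle x\rangle=Z$. Choose by Lemma 14 a set $W$ that separates $Z$ from the other members of $V$. Take all these words normal over $v$. Supply the hint $(x,W)$ and the words $vw$ for $w\in W$.

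This hint satisfies (i) and (ii), so some word $x'$ is returned. By (i), $\langle x'\rangle$ agrees with $Z$ on $W$. Hence $\langle x'\rangle=Z$.

*Case 2: $Z\notin V$.* We refute the survivors that are easy to refute, and make condition (ii) fail for the others. The argument is a greedy form of the duality between small test sets and majority votes, cf. [21].

Let $\mathcal W$ be the set of words of length less than $\ell$ that are normal over $v$. Then $|\mathcal W|\le\ell\,\tau(|v|+\ell)^\ell$, and every member of $V$ errs on some word of $\mathcal W$.

Start with $V'=V$. As long as $V'$ is nonempty and at least $|V'|/(2s)$ of its members err on a common word $w\in\mathcal W$, supply $vw$ and remove those members. There are at most $2s^2$ steps, since $2^s(1-\frac1{2s})^{2s^2}<1$. If $V'$ ends up empty, no survivor satisfies (i), and we are done.

Otherwise, for every $W\subseteq\mathcal W$ with $|W|\le s$, at least half of the members of $V'$ err on no word of $W$. Say that these members *cover* $W$. By averaging, for any family of such sets, some member of $V'$ covers at least half of the family. There are at most $(|\mathcal W|+1)^s$ sets. So we can choose at most $1+s\log_2(|\mathcal W|+1)$ members of $V'$ that together cover them all.

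For each chosen member $Y$, supply as a hint a survivor $y$, normal over $v$, with $\langle y\rangle=Y$. Also supply a word $vw$, with $w\in\mathcal W$, such that $Y$ errs on $w$.

Now let $(x,W)$ be any hint considered at line 8 that satisfies (i). Replace the words of $W$ by their normal forms over $v$, and take a supplied $y$ such that $\langle y\rangle$ covers the resulting set. Then $\langle y\rangle\cap W=Z\cap W=\langle x\rangle\cap W$. But $\langle y\rangle$ errs on a word of $\mathit{Seen}$ and $\langle x\rangle$ does not, so $\langle y\rangle\ne\langle x\rangle$. Thus (ii) fails, and the call returns $\bot$. ◀

**Characteristic samples of polynomial size.** We can now prove the main result.

▶ **Theorem 18.** *Fix an effective domain of polynomial growth. Let $L$ be a regular data language, and let $n$ be the least number of states of a DRA for $L$. There is an $L$-consistent sample $S_L$ of size polynomial in $n$ such that, for every $L$-consistent $S\supseteq S_L$, LEARN($S$) returns a DRA for $L$ with $n$ states.*

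**Proof.** Let $\mathcal A$ be a DRA for $L$ with $n$ states and an encoding polynomial in $n$, as given by Lemma 5. Define the *ideal execution* of LEARN as follows.

- The number of rounds is not limited.
- Line 3 ranges over all DRA and uses the true labels of $U$.
- Line 5 tests whether $L(\mathcal B)=L$.
- Line 8 succeeds if $\mathrm{res}^\ell_L(v)=\mathrm{res}^\ell_L(x)$ for some $u\in U$ and $x\simeq u$. Line 9 then adds the goal $(v,\mathrm{res}^\ell_L(v))$.

*The hypotheses are small.* The automaton $\mathcal A$ always meets the conditions of line 3. So $\mathcal B$ exists and has at most $n$ states. These conditions depend only on the language of the automaton. By Lemma 5 and the order on DRA, the encoding of $\mathcal B$ is therefore polynomial in $n$.

Apply Theorem 7 to the disjoint union of $\mathcal A$ and $\mathcal B$. It gives a bound $\Delta$, polynomial in $n$, such that every wrong hypothesis differs from $L$ on a word of length at most $\Delta$.

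*The hypotheses are correct on $U$.* After line 3, we have $\mathrm{res}^\ell_{\mathcal B}(v)=\mathrm{res}^\ell_L(v)$ for all $v\in\mathsf{Next}(U)$. For $\ell=0$ this is trivial, and for $\ell>0$ these are the goals. Moreover, $\mathcal B$ classifies each $u\in U$ correctly, and $G_u$ moves any letter into $\mathsf{ext}(u)$. Hence
$$\mathrm{res}^{\ell+1}_{\mathcal B}(u)=\mathrm{res}^{\ell+1}_L(u)\quad\text{for all }u\in U.\tag{2}$$
After line 6, this is condition (1) for every call of the round. Since $\epsilon\in U$, it also shows that a round starting with $\ell=\Delta$ returns.

*The set $U$ is small.* Suppose $v$ reaches the same state of $\mathcal A$ as some $u\in U$. Then some $x\simeq u$ reaches the same configuration as $v$, and line 8 succeeds. So the words of $U$ reach distinct states, and $|U|\le n$. As $U$ is prefix-closed, its words have length less than $n$.

Each round that does not return either enlarges $U$ or increments $\ell$. So the ideal execution returns after at most $n(\Delta+1)$ rounds. Its output recognizes $L$ and has at most $n$ states, hence exactly $n$.

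*The sample.* We form $S_L$ by supplying:

- the words of the final set $U$;
- each hypothesis $\mathcal B$ of the ideal execution, as a hint;
- for each wrong hypothesis, a normal word of length at most $\Delta$ that it misclassifies;
- the sample of Lemma 17 for each round and each pair $u\in U$, $v\in\mathsf{Next}(U)$;
- one normal word of length $n(\Delta+1)$, so that line 2 allows enough rounds.

The total size is polynomial in $n$.

Let $S\supseteq S_L$ be $L$-consistent. We show by induction on the rounds that the real and ideal executions have the same $U$, $\ell$ and $\mathcal B$, and that their goals denote the same sets.

Line 3 imposes the same conditions in both executions, and their least solution is a hint. Line 5 gives the same answer, because wrong hypotheses are refuted and a correct one is $S$-consistent. By (2) and Lemma 17, line 8 succeeds for the same words $v$. The word $x$ that MATCH returns may depend on $S$, but the set it denotes is always $\mathrm{res}^\ell_L(v)$. So the two executions return the same automaton. ◀

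**The growth assumption.** Some bound on the growth of the domain is necessary, even for learners with unlimited computing power.

▶ **Proposition 19.** *Consider any data domain whose data are encoded as bit strings. Suppose that for some learner, every regular language has a characteristic sample of size polynomial in its least number of states. Then $\tau$ is bounded by a polynomial.*

**Proof.** Choose a word $u$ of at most $k$ distinct letters such that $G_u$ has $\tau(k)$ orbits. For each union $X$ of these orbits, let $L_X=\{g(ud) : g\in G,\ d\in X\}$. This language has a DRA with at most $k+3$ states, which checks and stores the first $|u|$ letters and then tests the last one.

These $2^{\tau(k)}$ languages are distinct, so their characteristic samples are distinct. One of the samples has size at least $\tau(k)-1$. ◀

The necessary condition concerns $\tau$ and the sufficient one concerns $\gamma$. They coincide for a standard family of domains, where they amount to the model-theoretic property NIP [27]. The proof is in Appendix A.

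▶ **Proposition 20.** *Let $G$ be the automorphism group of a countably infinite homogeneous structure over a finite relational signature. Assume that the structure is linearly ordered and that its finite substructures form a Ramsey class. Then $\gamma=\tau$, and the domain has polynomial growth if and only if the structure is NIP.*

For such a domain, Theorem 18 applies if the structure is NIP and the domain is effective. If the structure is not NIP, Proposition 19 excludes characteristic samples polynomial in the number of states.

## 7 Future work

We do not know whether a polynomial bound on $\tau$ implies one on $\gamma$. If it does, the growth assumption can be dropped from Theorem 18, since effectiveness already bounds $\tau$ by a polynomial.

Our characteristic samples are defined by exhaustive searches and contain coded hints. It remains open whether, in the same generality, there is a learner without hints, or one whose characteristic samples can be computed in polynomial time.

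Finally, over domains such as the random graph, a state with $k$ registers has exponentially many transitions. Theorem 7 still applies there, and Proposition 19 does not exclude learning from samples polynomial in the number of transitions. Our learner does not achieve this, because it enumerates orbits over whole access words.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.
2. László Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra*, 14(9), 1986.
3. Mrudula Balachander, Emmanuel Filiot, and Raffaella Gentilini. Passive learning of regular data languages in polynomial time and data. In *CONCUR*, 2024.
4. Mrudula Balachander, Emmanuel Filiot, Raffaella Gentilini, and Nikos Tzevelekos. Register automata with permutations. In *MFCS*, 2025.
5. Michael Benedikt, Clemens Ley, and Gabriele Puppis. What you must remember when processing data words. In *AMW*, 2010.
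6. Manuel Bodirsky, Michael Pinsker, and Todor Tsankov. Decidability of definability. *J. Symb. Log.*, 78(4), 2013.
7. Mikołaj Bojańczyk, Bartek Klin, and Sławomir Lasota. Automata theory in nominal sets. *Log. Methods Comput. Sci.*, 10(3), 2014.
8. Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Mach. Learn.*, 27(2), 1997.
9. Stéphane Demri and Ranko Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.*, 10(3), 2009.
10. Thorsten Doliwa, Gaojian Fan, Hans Ulrich Simon, and Sandra Zilles. Recursive teaching dimension, VC-dimension and sample compression. *J. Mach. Learn. Res.*, 15, 2014.
11. Léo Exibard, Emmanuel Filiot, Nathan Lhote, and Pierre-Alain Reynier. Computability of data-word transductions over different data domains. arXiv:2101.07038, 2021.
12. Paul Fiterau-Brostean, Bengt Jonsson, Konstantinos Sagonas, and Fredrik Tåquist. Leveraging restrictions to optimize register automata learning. arXiv:2611.25186, 2026.
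13. Hiroya Fujinami. Efficient nominal automata computation with strong nominal sets. arXiv:2611.22327, 2026.
14. E. Mark Gold. Complexity of automaton identification from given data. *Inf. Control*, 37(3), 1978.
15. Sally A. Goldman and H. David Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.*, 52(2), 1996.
16. John E. Hopcroft and Richard M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.
17. Michael Kaminski and Nissim Francez. Finite-memory automata. *Theor. Comput. Sci.*, 134(2), 1994.
18. Alexander S. Kechris, Vladimir G. Pestov, and Stevo Todorcevic. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geom. Funct. Anal.*, 15(1), 2005.
19. Daniel Lascar. On the category of models of a complete theory. *J. Symb. Log.*, 47(2), 1982.
20. Yong Li, Qiyi Tang, and Di-De Yen. Hyper-minimization for deterministic register automata. arXiv:2605.03535, 2026.
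21. Richard J. Lipton and Neal E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.
22. Joshua Moerman, Matteo Sammartino, Alexandra Silva, Bartek Klin, and Michał Szynwelski. Learning nominal automata. In *POPL*, 2017.
23. Andrzej S. Murawski, Steven J. Ramsay, and Nikos Tzevelekos. Bisimilarity in fresh-register automata. In *LICS*, 2015.
24. Andrzej S. Murawski, Steven J. Ramsay, and Nikos Tzevelekos. Polynomial-time equivalence testing for deterministic fresh-register automata. In *MFCS*, 2018.
25. Peter M. Neumann. The structure of finitary permutation groups. *Arch. Math.*, 27, 1976.
26. José Oncina and Pedro García. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*. World Scientific, 1992.
27. Pierre Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.
28. Pierre Simon. NIP ω-categorical structures: the rank 1 case. *Proc. London Math. Soc.*, 125(6), 2022.
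29. Charles C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*. Pergamon, 1970.

## A Domains of Polynomial Growth

**Proof of Proposition 2.** Let $\Gamma$ be the group of increasing bijections of $\mathbb Q$. It has finitely many orbits on $\mathcal D^n$ for each $n$, and hence so does $G$.

We first show that $(\mathbb Q,\Gamma)$ has $\gamma(m)\le2m+1$. Let $z\in\mathbb Q^m$, and let $N$ have finite index in $\Gamma_z$. Passing to a subgroup, we may assume that $N$ is normal. Then $N$ has finitely many orbits, and $\Gamma_z$ permutes them. In each open interval delimited by $z$, two distinct points share an $N$-orbit. The group $\Gamma_z$ maps this pair to any other increasing pair in the interval. So the whole interval lies in one $N$-orbit.

Now let $u\in\mathcal D^k$, and let $z$ list its $rk$ rationals. If $N$ has finite index in $G_u$, the elements of $\Gamma_z$ that induce an element of $N$ form a subgroup of finite index in $\Gamma_z$. Lemma 10, applied to $(\mathbb Q,\Gamma)$, bounds its number of orbits on $\mathbb Q^r$. For the domain $(\mathcal D,G)$ this gives
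$$\gamma(k)\le|\Sigma|\,(2r(k+1)+1)^r .$$

For effectiveness, encode a datum by its label and its reduced fractions, padding all numerators and denominators to the length of the longest. Membership in $\mathcal D$ depends only on the label and the order type of the components.

To compute $\mathsf{ext}(u)$, choose the label and then the $r$ components in turn. Relative to the rationals in $z$ and the components already chosen, each new component is one of the following:

- one of these rationals;
- the mediant of two consecutive ones;
- the least minus one, or the greatest plus one;
- $0$, if there are none.

Each choice lengthens numerators and denominators by at most one bit. The polynomially many results meet every orbit of $\Gamma_z$, and hence every orbit of $G_u$. Keep those in $\mathcal D$, and use $\simeq$ to keep one per orbit. ◀

**Proof of Proposition 20.** Under these assumptions, $G$ is extremely amenable: each of its continuous actions on a nonempty compact space has a fixed point [18]. The same holds for its open subgroups $G_u$ [6].

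Let $N$ be a normal subgroup of finite index in $G_u$. The group $G_u$ permutes transitively the finitely many $N$-orbits inside any one of its own orbits. This action is continuous, because the stabilizer of the orbit $Nd$ contains $G_{ud}$. It therefore has a fixed point, so $N$ and $G_u$ have the same orbits. Every subgroup of finite index contains such an $N$, and thus $\gamma=\tau$.

By homogeneity, the $G_u$-orbit of a datum is determined by the atomic formulas it satisfies with parameters from $u$. If the structure is NIP, each of the finitely many atomic formulas has finite VC-dimension, and the Sauer–Shelah lemma bounds $\tau$ by a polynomial.

If the structure is not NIP, some formula $\varphi(x;\bar y)$ with a single variable $x$ has the independence property [27, Chapter 2]. That is, for every $m$ there are $m$ parameter tuples over which $x$ realizes all $2^m$ patterns of truth values. Then $\tau(m|\bar y|)\ge2^m$. ◀
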